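# A Short Convergence Proof for the Modified Hestenes-Stiefel-Type Derivative-Free Method for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, direct proof of the global convergence theorem of Dai and Zhu (*Mathematics* 2020, 8, 168) for their modified Hestenes-Stiefel-type projection method. We assume that the mapping is monotone, is Lipschitz continuous and has a zero. A single inequality bounds the residual at an iterate in terms of the two adjacent projection steps. Since these steps are square summable, the residuals tend to zero. The proof needs no boundedness lemma, no subsequence and no argument by contradiction. It also avoids two estimates of the original proof, both of which fail in a two-dimensional example.

**Keywords:** nonlinear equations; monotone mapping; projection method; global convergence

## 1. Introduction

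We are concerned with the system of nonlinear equations

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge 0,\qquad \forall x,y\in\mathbb R^n. \tag{2}$$

Such systems arise from variational inequalities and sparse optimization; see the references in [1].

For large $n$, it is common to combine the hyperplane projection of Solodov and Svaiter [2] with a direction that needs no matrix, such as a spectral gradient direction [3] or a conjugate gradient direction [4]. Dai and Zhu [1] used the modified Hestenes-Stiefel direction of Dai and Wen [5] with a new line search, and called the result the NHZ method. Their main theorem [1, Theorem 3] states that, for monotone and Lipschitz continuous $F$, the iterates satisfy

$$\liminf_{k\to\infty}\|F_k\|=0,\qquad F_k:=F(x_k). \tag{3}$$

The existence of a solution is assumed implicitly. It cannot be omitted, as a nonzero constant $F$ shows.

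The earlier arguments for results of this kind fall into two groups.

The first is the proof in [1]. It passes through four lemmas and two auxiliary theorems, shows that the residuals and directions are bounded and that the trial steps tend to zero, and ends with a contradiction. Two of its estimates do not hold for the algorithm as defined there (see Section 4).

The second consists of general frameworks [7–10]. In the form used by Jin, Wang and Deng [9], the directions must satisfy

$$-F_k^Td_k\ge c_1\|F_k\|^2,\qquad \|d_k\|\le c_2\|F_k\|\qquad\text{for all }k. \tag{4}$$

Convergence is then obtained from boundedness, vanishing trial steps and a contradiction along a subsequence. Kimiaei, Shabani and Breuß [10] enforce (4) by correcting and rescaling the direction, and obtain a rate. For the NHZ direction, however, no constant $c_2$ depending only on the Lipschitz constant and the parameters exists in general. We know of no complete earlier proof of (3) for the algorithm as defined in [1].

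Our proof replaces these chains of limiting arguments by one inequality. For monotone and Lipschitz continuous $F$, we show that

$$\min\{\|F_k\|,\|F_k\|^2\}\le M\max\{\|x_k-x_{k-1}\|,\ \|x_{k+1}-x_k\|\}.$$

If a solution exists, the right side tends to zero. This gives (3), with a limit in place of the lower limit.

The inequality comes from comparing a projection step with the trial step that produced it. If the projection step is a fixed fraction of the trial step or more, it bounds the new residual. If it is shorter, the next direction satisfies (4), and the next projection step bounds the residual.

Several ingredients are known, and we reprove them for completeness. The descent calculation is that of Hager and Zhang [6], as adapted in [1,5]. Lemma 1 is the usual backtracking estimate, and Lemma 2 is due to Solodov and Svaiter [2]. One-step estimates under (4) are standard in rate analyses [9,10]. The idea that a short step tames the next conjugate gradient direction goes back to Powell [11] and to Property (∗) of Gilbert and Nocedal [12]. What we add is the comparison of the two steps and the resulting inequality.

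Section 2 states the algorithm and the properties of its direction. Section 3 proves global convergence. Section 4 presents the example, and Section 5 concludes.

## 2. Algorithm and the Sufficient Descent Property

We first recall the method of [1]. Its parameters are $\beta,\sigma,\gamma>0$, $\rho\in(0,1)$ and $\mu>1/4$. The search direction is

$$d_0=-F_0,\qquad d_k=-F_k+\beta_k^{\rm NHZ}d_{k-1}\quad(k\ge1), \tag{5}$$

where

$$\beta_k^{\rm NHZ}=\frac{F_k^Ty_{k-1}}{d_{k-1}^Tw_{k-1}}-\mu\frac{\|y_{k-1}\|^2}{(d_{k-1}^Tw_{k-1})^2}F_k^Td_{k-1}, \tag{6}$$

$$y_{k-1}=F_k-F_{k-1},\qquad w_{k-1}=y_{k-1}+\gamma s_{k-1},\qquad s_{k-1}=\alpha_{k-1}d_{k-1}. \tag{7}$$

If $d_{k-1}^Tw_{k-1}=0$, then (6) is undefined, and we set $\beta_k^{\rm NHZ}=0$. This convention changes no run that is defined in [1].

The steplength $\alpha_k$ is the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that

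$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\min\big\{\|d_k\|^2,\ \|F(x_k+\alpha d_k)\|\,\|d_k\|^2,\ -F_k^Td_k\big\}. \tag{8}$$

With the trial point $z_k=x_k+s_k$, the next iterate is

$$x_{k+1}=x_k-\lambda_kF(z_k),\qquad \lambda_k=\frac{-F(z_k)^Ts_k}{\|F(z_k)\|^2}. \tag{9}$$

**Assumption 1.** *The mapping $F$ satisfies (2), there is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$, and (1) has a solution.*

**Algorithm 1: the NHZ method of [1].**

- **Step 0.** Choose $x_0\in\mathbb R^n$ and a tolerance $\varepsilon\ge0$. Put $k=0$.
- **Step 1.** Stop if $\|F_k\|\le\varepsilon$.
- **Step 2.** Form $d_k$ from (5)–(7).
- **Step 3.** Find $\alpha_k$ from (8), and put $z_k=x_k+\alpha_kd_k$.
- **Step 4.** Stop if $\|F(z_k)\|\le\varepsilon$. Otherwise form $x_{k+1}$ from (9), increase $k$ by one and return to Step 1.

Throughout, $p_k=\|x_{k+1}-x_k\|$ is the length of the projection step, and

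$$\delta=1-\frac1{4\mu},\qquad \theta=\frac{\gamma}{L+\gamma},\qquad C=1+\frac L\gamma+\mu\frac{L^2}{\gamma^2}.$$

The following theorem contains all that we need about the direction.

**Theorem 1.** *Let Assumption 1 hold. Every direction generated by Algorithm 1 satisfies*

$$-F_k^Td_k\ge\delta\|F_k\|^2,\qquad\text{and hence}\qquad\|d_k\|\ge\delta\|F_k\|. \tag{10}$$

*If $k\ge1$ and $p_{k-1}\le\theta\|s_{k-1}\|$, then also $\|d_k\|\le C\|F_k\|$.*

**Proof.** For $k=0$, (10) is clear. Let $k\ge1$, and omit the index $k-1$ from $d,y,w,s,p$. Put $v=y/(d^Tw)$, with $v=0$ if $d^Tw=0$. Then

$$d_k=-F_k+\big(F_k^Tv-\mu\|v\|^2F_k^Td\big)d. \tag{11}$$

With $t=\|v\|\,|F_k^Td|$, completing the square gives

$$-F_k^Td_k\ge\|F_k\|^2-t\|F_k\|+\mu t^2\ge\delta\|F_k\|^2.$$

Now let $p\le\theta\|s\|$. Then $\|y\|\le Lp\le L\theta\|s\|$, so

$$d^Tw\ge(\gamma-L\theta)\|s\|\|d\|=\gamma\theta\|s\|\|d\|.$$

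Hence $\|v\|\|d\|\le L/\gamma$, and (11) yields $\|d_k\|\le C\|F_k\|$. □

## 3. Global Convergence Analysis

We need one fact about the line search and one about the projection.

**Lemma 1.** *Let Assumption 1 hold. The line search in Step 3 ends after finitely many trials, and*

$$-F_k^Td_k\le K\alpha_k\|d_k\|^2,\qquad K=\max\Big\{\frac{L+\sigma}{\rho},\frac1{\beta\delta}\Big\}. \tag{12}$$

**Proof.** The left side of (8) is at least $-F_k^Td_k-L\alpha\|d_k\|^2$, and the right side is at most $\sigma\alpha\|d_k\|^2$. So $\alpha$ is accepted whenever $(L+\sigma)\alpha\|d_k\|^2\le-F_k^Td_k$. By (10), this holds for all small $\alpha$.

If $\alpha_k<\beta$, then $\alpha_k/\rho$ was rejected, which gives (12). If $\alpha_k=\beta$, then (12) follows from $-F_k^Td_k\le\|F_k\|\|d_k\|\le\|d_k\|^2/\delta$. □

**Lemma 2.** *Let Assumption 1 hold, and let $F(x^*)=0$. Whenever $x_{k+1}$ is generated,*

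$$p_k\|F(z_k)\|=-F(z_k)^Ts_k,\qquad\|x_{k+1}-z_k\|\le\|s_k\|, \tag{13}$$

$$\|x_{k+1}-x^*\|^2+p_k^2\le\|x_k-x^*\|^2. \tag{14}$$

*In particular, $\sum_kp_k^2\le\|x_0-x^*\|^2$.*

**Proof.** By (8) and (10), $\lambda_k>0$, so (9) gives the equality in (13). It also gives $F(z_k)^T(x_{k+1}-z_k)=0$. Thus the triangle $x_k,x_{k+1},z_k$ has a right angle at $x_{k+1}$ and hypotenuse $\|s_k\|$, which proves the inequality in (13). Finally, by (2),

$$(x_k-x_{k+1})^T(x_{k+1}-x^*)=\lambda_kF(z_k)^T(z_k-x^*)\ge0.$$

Expanding $\|(x_k-x_{k+1})+(x_{k+1}-x^*)\|^2$ gives (14), and summation gives the last claim. □

We can now prove the main theorem.

**Theorem 2.** *Let Assumption 1 hold. There is a constant $M$, depending only on $L,\beta,\sigma,\gamma,\rho,\mu$, such that*

$$\min\{\|F_k\|,\|F_k\|^2\}\le M\max\{p_{k-1},p_k\} \tag{15}$$

*for every $k\ge1$ for which $x_{k+1}$ is generated. Consequently, every infinite sequence generated by Algorithm 1 satisfies*

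$$\lim_{k\to\infty}\|F_k\|=0.$$

**Proof.** *Case 1: $p_{k-1}>\theta\|s_{k-1}\|$.* Omit the index $k-1$ from $p,s,z$. By (13), (2) and (12), in this order,

$$p\|F(z)\|=-F(z)^Ts\le-F_{k-1}^Ts\le K\|s\|^2.$$

Since $\|x_k-z\|\le\|s\|<p/\theta$, we get

$$\|F_k\|\le\|F(z)\|+L\|s\|\le\Big(\frac K{\theta^2}+\frac L\theta\Big)p_{k-1}.$$

*Case 2: $p_{k-1}\le\theta\|s_{k-1}\|$.* Theorem 1 gives $\|d_k\|\le C\|F_k\|$. By (10), (12) and Lipschitz continuity,

$$\alpha_k\ge a:=\frac{\delta}{KC^2},\qquad\|F(z_k)\|\le B\|F_k\|,\quad B:=1+L\beta C.$$

By (10) and $\delta<1$, the minimum in (8) at $\alpha=\alpha_k$ is at least $\delta^2\|F_k\|^2\min\{1,\|F(z_k)\|\}$. Therefore (13) and (8) give

$$p_k\ge\sigma\alpha_k^2\delta^2\|F_k\|^2\min\Big\{\frac1{\|F(z_k)\|},1\Big\}\ge\frac{\sigma a^2\delta^2}{B}\min\{\|F_k\|,\|F_k\|^2\}.$$

The two cases prove (15). For an infinite sequence, Lemma 2 gives $p_k\to0$, and so $\|F_k\|\to0$. □

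This proves [1, Theorem 3].

**Remark 1.** The proof in [1] computes with $y_{k-1}=F(z_{k-1})-F_{k-1}$, which differs from the definition (7) given there. Our results hold for this variant as well. Indeed, the definition of $y$ was used only to show $\|v\|\|d\|\le L/\gamma$ in Theorem 1. For the variant, $\|y\|\le L\|s\|$ and, by (2), $d^Tw\ge\gamma\|s\|\|d\|$, so this bound holds for every $k\ge1$. Case 1 can then be deleted, and the proof of (15) reduces to the standard one-step estimate of Case 2.

Two further consequences follow at once.

**Corollary 1.** *Let Assumption 1 hold, and let $F(x^*)=0$. Every infinite sequence generated by Algorithm 1 converges to a solution of (1). If $0<\varepsilon\le1$, the algorithm stops after at most $1+2M^2\|x_0-x^*\|^2\varepsilon^{-4}$ projection steps.*

**Proof.** By (14), an infinite sequence has a cluster point $\bar x$, and $F(\bar x)=0$ by Theorem 2. Applying (14) to $\bar x$ shows that $\|x_k-\bar x\|$ is nonincreasing, so $x_k\to\bar x$.

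If $x_{N+1}$ is generated, then $\|F_k\|>\varepsilon$ for $1\le k\le N$. Squaring and summing (15) gives $N\varepsilon^4\le2M^2\|x_0-x^*\|^2$. □

## 4. A Numerical Example

The proof in [1] uses the following two estimates, numbered (25) and (30) there:

$$p_k\ge\sigma\alpha_k^2\|d_k\|^2,\qquad d_k^Tw_k\ge\gamma\alpha_k\|d_k\|^2. \tag{16}$$

The first holds for the line search of [4], and the second for the variant in Remark 1. We show by exact calculation that both can fail for Algorithm 1.

**Problem 1.** *For $\sqrt3<b<\sqrt5$, let*

$$F(x)=\begin{pmatrix}1&b\\ b&5\end{pmatrix}x+\begin{pmatrix}1\\0\end{pmatrix}.$$

The matrix is positive definite with trace $6$, so Assumption 1 holds with $L=6$. Take $x_0=0$, $\varepsilon=0$, $\beta=1/2$, $\sigma=1$ and $\gamma=3/5$.

Then $d_0=(-1,0)^T$ and $F(x_0+\beta d_0)=\frac12(1,-b)^T$. The left side of (8) is $1/2$ and the right side is at most $1/2$, so $\alpha_0=1/2$. From (9) and (7),

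$$x_1=\frac{(-1,\ b)^T}{2(1+b^2)},\qquad y_0=\frac{(b^2-1,\ 4b)^T}{2(1+b^2)}.$$

It follows that

$$p_0=\frac1{2\sqrt{1+b^2}}<\frac14=\sigma\alpha_0^2\|d_0\|^2,\qquad d_0^Tw_0=\frac{4-b^2}{5(1+b^2)}<\frac3{10}=\gamma\alpha_0\|d_0\|^2.$$

So both estimates in (16) fail, and the denominator in (6) vanishes at $b=2$.

Now let $b\to2$ with $b\ne2$. Then $y_0\to(3/10,4/5)^T$, $F_1\to(13/10,4/5)^T$ and $F_1^Td_0\to-13/10$. The second term of (6) dominates, and $\|d_1\|/\|F_1\|\to\infty$ while $L$ and all parameters stay fixed. Hence the upper bound in (4) cannot hold with a constant depending only on these data. Case 1 of Theorem 2 covers exactly the iterations at which Theorem 1 supplies no such bound.

## 5. Conclusions

For a monotone, Lipschitz continuous mapping with a zero, the global convergence of the NHZ method follows from inequality (15) and the square summability of the projection steps. The proof applies both to the algorithm as defined in [1] and to the variant used in the calculations there. It also gives convergence of the iterates and an $O(\varepsilon^{-4})$ iteration bound, which we do not claim to be sharp.
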